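# Positively Weighted Portfolios on the Sample Minimum-Variance Frontier under Normal Returns

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Green's duality theorem determines, from known means and covariances, whether a minimum-variance portfolio is positively weighted. We extend it to portfolios and frontiers estimated from $T>n$ independent normal observations on $n$ assets, with arbitrary nonsingular covariance matrix. Green's condition says that the Gaussian width $w$ of a certain set of hedges is finite. We show that positive weights appear in the sample as $\sqrt{T-n}$ passes $w$, up to an explicit window. We also bound the probability of positive weights uniformly over positively correlated markets. If all correlations are at least a fixed $\rho\in(0,1)$, then asymptotically $2\rho n^2\log n/(1-\rho)$ observations are necessary, even when the CAPM holds exactly. The constant is best possible.

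WHETHER A FRONTIER PORTFOLIO holds every asset long was settled for known moments by Green [11]. His Theorem 1 shows that it does unless some nonzero position is uncorrelated with it and non-negatively correlated with every asset. His Theorem 2 gives the corresponding alternative for the whole frontier. He also observes, through examples, that these conditions may not survive sampling error.

This paper extends both theorems to estimated moments, assuming independent and identically distributed normal returns. We relax the equality constraints in Green's dual system and obtain a convex set of hedges. Let $w$ be the expected profit on the best of these hedges, chosen with hindsight. Green's condition is that $w$ be finite. Theorem 1 shows that the value of $w$ locates, within an explicit window, the sample size at which positive weights appear. Theorem 2 gives conditions for positive weights with probability tending to one. Under two regularity assumptions, they are necessary and sufficient apart from one boundary case. Theorem 3 bounds the probability using only $n$, $T$, and a lower bound on correlations.

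There are two reasons for interest in such results. First, the frontiers used in practice are estimated, so it is the sample weights that decide whether short-sale constraints bind. Second, the absence of positive portfolios from sample frontiers might be read as evidence against the Capital Asset Pricing Model (CAPM). Theorem 3 shows how little it conveys. Take 100 assets with correlations of at least 0.16, and 600 normal observations. Whatever the means and variances, the sample frontier contains a positively weighted portfolio with probability below $10^{-10}$.

Much of the work following Green takes the moments as known. Best and Grauer [2] give directly computable conditions, and evidence that small changes in the means overturn them; see also Nielsen [17]. Green and Hollifield [12] extend the duality to bounds on the weights. Kercheval and Sowunmi [14] give an explicit criterion for the global minimum-variance portfolio in a one-factor model. The closest probabilistic work is that of Brennan and Lo [5]. For randomly drawn covariance matrices, they show that the probability of a positive frontier portfolio falls geometrically in $n$. Ingersoll [13] objects that equilibrium parameters are not random draws. Levy and Roll [16] argue that changes within estimation error restore positive weights, which Brennan and Lo [6] dispute. In our results the true parameters are fixed and may be equilibrium values, and only the sample is random.

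Sampling distributions of optimal weights are derived in Bodnar et al. [3], and Kondor, Papp, and Caccioli [15] study estimated long-only portfolios by the replica method. The use of Gaussian width to locate thresholds in random convex problems is borrowed from Gordon [10] and Amelunxen et al. [1]. The symmetrization behind Theorem 3 adapts an idea of Böröczky [4]. To our knowledge, the finite-sample form of Green's duality and the uniform bound are new.

Section I sets out the model. Section II proves the finite-sample duality, and Section III the uniform bound. Section IV computes two sharp thresholds, and Section V concludes. Technical lemmas are in the Appendix.

## I. Notation and Sample Frontiers

There are $n\ge3$ assets with return vector $\tilde R$, mean $E$, and positive definite covariance matrix $V$. The vector of ones is $q$, and $E$ is not a multiple of $q$. A *position* is any $x\in\mathbb R^n$, and a *portfolio* is a position with $x'q=1$. For positions we write $\langle x,y\rangle=x'Vy$ and $|x|=\sqrt{x'Vx}$. For other vectors, $|\cdot|$ is Euclidean length. Put $A=q'V^{-1}E$, $B=E'V^{-1}E$, $C=q'V^{-1}q$, and $D=BC-A^2$.

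The frontier portfolios are the portfolios among the solutions of

$$Vf=\gamma_1E+\gamma_2q. \tag{1}$$

We treat two questions together by fixing a $k$-dimensional space $F$ of such solutions.

- In the *portfolio case*, $k=1$ and $F$ is spanned by the frontier portfolio $x_\mu$ with mean $\mu$.
- In the *frontier case*, $k=2$ and $F$ consists of all solutions of (1).

Let $L$ be the space of positions uncorrelated with $F$, and write $x=x_F+x_L$ for the orthogonal decomposition. We call the elements of $L$ hedges. In the frontier case they are the positions with zero cost and zero mean. Green's theorems say that $F$ contains a strictly positive vector if and only if there is no solution to

$$Vy\ge0,\qquad y\in L,\qquad y\ne0. \tag{2}$$

Throughout, $\tilde R$ is normal, and $\hat E$ and $\hat V$ are the sample moments of $T>n$ independent observations. Set

$$m=\sqrt{T-n}.$$

Let $\hat F$ consist of the vectors $\hat V^{-1}(\gamma_1\hat E+\gamma_2q)$, where $(\gamma_1,\gamma_2)$ ranges over the multipliers of the elements of $F$. Our subject is

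$$P=\Pr(\hat F\text{ contains a strictly positive vector}).$$

In the frontier case, $P$ is the probability that some sample frontier portfolio is positively weighted. In the portfolio case, it refers to the sample frontier portfolio with the same zero-beta rate as $x_\mu$. If $\mu=A/C$, it refers to the sample global minimum-variance portfolio.

Error in the means is accounted for by a second norm on $F$. For $f$ as in (1), define

$$\|f\|^2=f'Vf+\gamma_1^2,\qquad \kappa=\max_{f\in F,\ f\neq0}\frac{\|f\|}{|f|}. \tag{3}$$

The minimum of $f'Vf$ over solutions of (1) with $\gamma_1=1$ is $D/C$. Hence $1\le\kappa^2\le1+C/D$, with equality on the right in the frontier case.

## II. The Dual in Finite Samples

System (2) requires $y$ to be exactly uncorrelated with $F$. In a sample, positions that are nearly uncorrelated with $F$ also matter. We therefore consider

$$Y=\{y_L:\ Vy\ge0,\ \ \langle y,f\rangle\le\|f\|\text{ for all }f\in F\}. \tag{4}$$

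In the frontier case, the last constraint restricts only the cost and the mean of $y$:

$$C(y'E)^2-2A(y'E)(y'q)+(B+1)(y'q)^2\le C+D.$$

The set $Y$ is convex and contains zero. Its *width* and *radius* are

$$w=\mathbb E\sup_{y\in Y}y'(\tilde R-E),\qquad s=\sup_{y\in Y}|y|. \tag{5}$$

Write $h(x)=\sup_{y\in Y}\langle y,x\rangle$. Then $w=\mathbb Eh(z)$, where $z$ has independent standard normal coordinates in an orthonormal basis of $L$. In particular, $s/\sqrt{2\pi}\le w\le s\sqrt n$.

The positions satisfying the constraints in (4) form a closed convex set that contains zero and has bounded $F$-components. Such a set is unbounded exactly when it contains a ray from the origin, and the direction of that ray must lie in $L$. Thus **$Y$ is bounded if and only if (2) has no solution.** The next lemma shows that $Y$ also governs perturbations of $F$. It uses no distributional assumption.

LEMMA: *Let $\hat F$ be any $k$-dimensional space of positions.*

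(a) *If $x\ge0$, then $h(-x_L)\le\|x_F\|$.*

(b) *If $Y$ is bounded and $h(-x_L)<\|x_F\|$ for every nonzero $x\in\hat F$, then $\hat F$ contains a strictly positive vector.*

*Proof:* If $x\geq 0$ and $y$ satisfies the constraints in (4), then

$$0\le\langle y,x\rangle\le\|x_F\|+\langle y_L,x_L\rangle.$$

This proves (a).

In (b), since $h\ge0$, the map $x\mapsto x_F$ is injective on $\hat F$ and hence onto $F$. Suppose $\hat F$ misses the open positive orthant. Separation gives $y\ne0$ with $Vy\ge0$ and $\langle y,x\rangle=0$ for all $x\in\hat F$. Because $Y$ is bounded, $y\notin L$. Scale $y$ so that the maximum of $\langle y,f\rangle$ over $\|f\|=1$ is one. Then $y_L\in Y$. Choose $x\in\hat F$ such that $x_F$ attains this maximum. We obtain

$$0=1+\langle y_L,x_L\rangle\ge\|x_F\|-h(-x_L)>0,$$

a contradiction. Q.E.D.

Sampling adds to each $f\in F$ an error in $L$ whose size in every direction is about $\|f\|/m$. The Lemma therefore leads us to compare $w/m$ with one.

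THEOREM 1: *In either the portfolio case or the frontier case, let $t\ge0$ and*

$$\delta(t)=(2+t)s+4(4+t)\kappa.$$

(i) *$F$ contains a strictly positive vector if and only if $w<\infty$.*

(ii) *If $\sqrt{T-n}>w+\delta(t)$, then $P\ge1-7e^{-t^2/2}$.*

(iii) *If $w<\infty$ and $\sqrt{T-n}<w-\delta(t)$, then $P\le7e^{-t^2/2}$.*

*Whether or not $Y$ is bounded, (iii) also holds with $w$ and $s$ computed from any nonempty bounded subset of $Y$.*

*Proof:* If $w<\infty$, part (b) of the Lemma applies with $\hat F=F$. Conversely, a strictly positive $f\in F$ has $\langle y,f\rangle>0$ whenever $Vy\ge0$ and $y\ne0$. Then (2) has no solution, and $w<\infty$. This proves (i).

Lemma 2A represents $\hat F$ using a map $G:\mathbb R^{k+1}\to L$ with independent standard normal columns. Outside an event of probability at most $6e^{-t^2/2}$, each nonzero $x\in\hat F$ satisfies

$$x_L=Gv,\qquad \big|\,\|x_F\|-m|v|\,\big|\le4(4+t)\kappa|v| \tag{6}$$

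for some $v\ne0$. By Gordon's inequalities, stated as (G2) in the Appendix, each of the bounds

$$w-(2+t)s\le\min_{|v|=1}h(-Gv),\qquad \max_{|v|=1}h(-Gv)\le w+(2+t)s \tag{7}$$

fails with probability at most $e^{-t^2/2}$.

Under the hypothesis of (ii), (6) and the second bound give $h(-x_L)<\|x_F\|$ for all nonzero $x\in\hat F$. Part (b) of the Lemma then applies. Under the hypothesis of (iii), (6) and the first bound give $h(-x_L)>\|x_F\|$ for all such $x$. By part (a), none is non-negative. Passing to a subset of $Y$ can only lower $h$, so part (a) remains valid and the last assertion follows in the same way. Q.E.D.

Part (i) restates Green's Theorem 1, its Corollary, and his Theorem 2. Parts (ii) and (iii) are the extension. Whenever $s+\kappa$ is small relative to $w$, they place a sharp threshold at $T=n+w^2$.

When $s$ is comparable to $w$, part (iii) may be uninformative. The next theorem covers that situation as well. Say that a market is *$r$-correlated*, where $0<r<1$, if some position $e$ has correlation at least $r$ with every asset. Taking $|e|=1$, the triangle inequality gives

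$$\langle e,x\rangle\ge r|x|\quad\text{for all }x\ge0. \tag{8}$$

Every market is $r$-correlated for some $r$, since the global minimum-variance portfolio has covariance $1/C$ with each asset.

THEOREM 2: *In either case, consider a sequence of markets and sample sizes with $T-n\to\infty$. Suppose $\kappa$ is bounded and all the markets are $r$-correlated for a fixed $r$. Then $P\to1$ if*

$$s/m\to0\quad\text{and}\quad\limsup w/m<1,$$

*and only if*

$$s/m\to0\quad\text{and}\quad\limsup w/m\le1.$$

*Proof:* If $s/m\to0$, we can let $t\to\infty$ so slowly that $\delta(t)/m\to0$. Theorem 1 then gives $P\to1$ when $\limsup w/m<1$. It gives $P\to0$ along a subsequence when $\limsup w/m>1$. It remains to show that $s/m\to0$ is necessary.

Suppose $s>\varepsilon m$ along a subsequence, allowing $s=\infty$. By convexity, $Y$ contains a vector $\varepsilon mu$ with $|u|=1$. Apply Lemma 3A to $u$ and to the position $e$ in (8). It supplies a nonrandom $\ell\in\mathbb R^k$ with $|\ell|\le1$ and a standard normal $\zeta\in\mathbb R^k$. With probability tending to one, every nonzero vector in $\hat F$ has a positive multiple $x$ such that

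$$\|x_F\|=1+o(1),\qquad\langle e,x\rangle=\ell'a+o(1),\qquad m\langle u,x_L\rangle=\zeta'a+o(1) \tag{9}$$

for some unit vector $a\in\mathbb R^k$. The errors are uniform in $x$.

Let $\theta=r/(2\sup\kappa)$. If such an $x$ is non-negative, (8) gives $\langle e,x\rangle\ge r\|x_F\|/\kappa$. Hence eventually $\ell'a\ge\theta$. Part (a) of the Lemma also gives $\varepsilon\zeta'a\ge-1-o(1)$.

Now consider the event $|\varepsilon\zeta+3\ell/\theta|\le1$, whose probability is bounded away from zero. On this event, $\ell'a\ge\theta$ implies $\varepsilon\zeta'a\le-2$, so the two requirements are incompatible. Thus $P$ stays bounded away from one along the subsequence. Q.E.D.

For a fixed market with $T\to\infty$, the hypotheses hold automatically, and both conditions reduce to Green's. The theorem also allows $n$ to grow at any rate consistent with $T-n\to\infty$.

## III. Sample Frontiers with No Positively Weighted Portfolios

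The width depends on the true moments. We now ask how large $P$ can be when those moments are as favorable as possible, given only that the market is $r$-correlated. Let $\Phi$ denote the standard normal distribution function.

THEOREM 3: *Suppose the market is $r$-correlated, with $r^2\ge1/(n-1)$, and put $\tau=\sqrt{1-r^2}/r$. For every $T>n$, the probability that the sample frontier contains a positively weighted portfolio satisfies*

$$P\le8n\sqrt T\,\min\left\{\Phi\!\left(\frac{\tau\sqrt{T-n+1}}{n-2}\right)^{n-1},\ \left(\frac{2\tau\sqrt T}{n-2}\right)^{n-2}\right\}. \tag{10}$$

*Proof:* Suppose the plane $\hat F$ contains a strictly positive $x$. A path from $x$ to $-x$ in $\hat F\setminus\{0\}$ must cross the boundary of the orthant. Hence $\hat F$ contains a nonzero point of one of the $n$ facets $\{x\ge0:x_i=0\}$.

Fix a facet $J$, let $H$ be its span, and put $p=T-n+1$. Lemma 4A shows that

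$$\Pr(\hat F\cap J\ne\{0\})\le4\sqrt{\pi(p+1)}\ \sup_{g\in H,\ |g|\le\sqrt p}\Pr(z+g\in J), \tag{11}$$

where $z$ is standard normal in $H$.

The cone $J$ has $n-1$ generators. Each has correlation at least $r$ with $e$, and therefore with the projection of $e$ on $H$. Lemma 5A shows that among such cones a regular one maximizes the last probability in (11), and it bounds the maximum. Apply that lemma with $d=n-1$ and $b=\sqrt p$. Its first bound is the first term in (10). Its second bound is at most the second term, because $\sqrt p+\sqrt{n-2}\le\sqrt{2T}$. Finally, sum over the facets and use $4\sqrt{\pi(p+1)}\le8\sqrt T$. Q.E.D.

The hypothesis is easy to check. Suppose all pairwise correlations are at least $\rho>0$. Scale the assets to unit variance, and let $e$ be their convex combination of least variance. Up to scale, this is the most diversified portfolio of Choueifaty and Coignard [7]. We have $|e|^2\ge\rho$, and minimality implies that $e$ has covariance at least $|e|^2$ with each scaled asset. The market is therefore $\sqrt\rho$-correlated.

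For $\rho=0.16$, $n=100$, and $T=600$, the argument of $\Phi$ in (10) is below $0.524$. Thus $P\le19{,}600\,(0.7)^{99}<10^{-10}$, as stated in the introduction. For fixed $\rho$ and $T=O(n)$, the second bound gives $P\le n^{-(1/2-o(1))n}$. This decay is faster than geometric, and it holds even if the market portfolio is exactly efficient.

## IV. Special Cases

We give two sharp thresholds. Both use the standard facts that the maximum of $n$ centered jointly normal variables with variances at most one has mean at most $\sqrt{2\log n}$ and variance at most one. For independent standard normal variables, the mean is asymptotic to $\sqrt{2\log n}$.

### A. Correlations Bounded Below

The first result shows that Theorem 3 gives the correct sample size, including the constant.

COROLLARY 1: *Fix $\rho,\varepsilon\in(0,1)$, let $n\to\infty$, and put*

$$T^*=\frac{2\rho}{1-\rho}\,n^2\log n.$$

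*In the frontier case:*

(i) *If $n<T\le(1-\varepsilon)T^*$, then $P\to0$ uniformly over all markets whose pairwise correlations are at least $\rho$.*

(ii) *If $T\ge(1+\varepsilon)T^*$ and $V=(1-\rho)I+\rho qq'$, then $P\to1$, whatever the means.*

*Proof:* In (i), take $\tau^2=(1-\rho)/\rho$. For large $n$, the argument of $\Phi$ in (10) is at most $\sqrt{(2-\varepsilon)\log n}$. The normal tail at that point is $n^{-1+\varepsilon/2+o(1)}$. Hence eventually $P\le8n\sqrt{T^*}\exp(-n^{\varepsilon/3})$.

For (ii), it suffices to treat the global minimum-variance portfolio. Here $F$ is spanned by $q$, $\gamma_1=0$, and $\kappa=1$. With $\xi=Vy$, the constraints in (4) are $\xi\ge0$ and $\xi'q\le|q|$, where $|q|^2=n(1-\rho)+n^2\rho$. The unexpected payoff on $y_L$ can be written as $\xi'(z-\bar zq)/\sqrt{1-\rho}$, where the $z_i$ are independent standard normal variables with average $\bar z$. Therefore

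$$s\le\frac{|q|}{\sqrt{1-\rho}}=O(n),\qquad w\le\frac{|q|\sqrt{2\log n}}{\sqrt{1-\rho}}=(1+o(1))\sqrt{T^*}.$$

Apply Theorem 1(ii) with $t=(\log n)^{1/4}$. Q.E.D.

### B. Exact Pricing with One Factor

Green shows that under exact single-factor pricing the true frontier always contains a positively weighted portfolio. With equal residual variances, we can find when the sample frontier does so.

COROLLARY 2: *Let $V=\beta\beta'+\omega^2I$ and $E=\lambda_0q+\lambda_1\beta$, with $\omega>0$ and $\lambda_1\ne0$ fixed. Suppose the betas lie in a fixed compact subinterval of $(0,\infty)$. Suppose also that, as $n\to\infty$, their empirical distribution converges to a nondegenerate law with mean $\bar\beta$. Put*

$$T^*=2\left(1+\frac1{\lambda_1^2}\right)\frac{\bar\beta^2}{\omega^2}\,n^2\log n.$$

*In the frontier case, for each fixed $\varepsilon\in(0,1)$, $P\to1$ if $T\ge(1+\varepsilon)T^*$, and $P\to0$ if $n<T\le(1-\varepsilon)T^*$.*

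*Proof:* The space $F$ is spanned by $q$ and $\beta$, and $L$ is its Euclidean orthogonal complement. For $f=aq+b\beta$,

$$\|f\|^2=(\beta'f)^2+\omega^2f'f+(\beta'f+\omega^2b)^2/\lambda_1^2. \tag{12}$$

The first two terms make up $|f|^2$. Since $f'f$ is at least $nb^2$ times the cross-sectional variance of the betas, $\kappa$ is bounded.

Let $\Pi$ be the Euclidean projection on $L$, and put $\xi=Vy$. The constraints in (4) are $\xi\ge0$ and $\xi'f\le\|f\|$ on $F$. The payoff on $y_L=\Pi\xi/\omega^2$ can be written as $\xi'\Pi z/\omega$, with independent standard normal $z_i$. Let $\alpha=(1+\lambda_1^{-2})^{1/2}$. Taking $f=q$ gives $\xi'q\le\|q\|=(1+o(1))\alpha n\bar\beta$. The entries of $\Pi z$ sum to zero, so their maximum is non-negative. It follows that $s=O(n)$ and

$$w\le\|q\|\sqrt{2\log n}/\omega=(1+o(1))\sqrt{T^*}.$$

For the lower bound, define the linear function

$$\ell(f)=\big[\beta'f+\lambda_1^{-2}(\beta'f+\omega^2b)\big]/\alpha.$$

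By (12) and the Cauchy–Schwarz inequality, $\ell(f)\le\|f\|$. Also $\ell(q)=\alpha\sum_i\beta_i$. The ratio $\beta^*=\ell(\beta)/\ell(q)$ converges to the second moment of the limiting law divided by its mean. This limit lies strictly between the endpoints of the support. Hence $I_-=\{i:\beta_i<\beta^*\}$ and $I_+=\{i:\beta_i>\beta^*\}$ each contain a fraction of the assets that is eventually bounded away from zero.

For any $i\in I_-$ and $j\in I_+$, some $\xi\ge0$ supported on $\{i,j\}$ has $\xi'q=\ell(q)$ and $\xi'\beta=\ell(\beta)$. Such a $\xi$ satisfies the constraints, so

$$w\ge\frac{\ell(q)}{\omega}\ \mathbb E\min\Big\{\max_{i\in I_-}(\Pi z)_i,\ \max_{j\in I_+}(\Pi z)_j\Big\}.$$

Replacing $\Pi z$ by $z$ changes the expectation by at most $\sqrt2$, because $I-\Pi$ is a projection of rank two. Each resulting maximum has mean $(1+o(1))\sqrt{2\log n}$ and variance at most one. Thus $w=(1+o(1))\sqrt{T^*}$. Theorem 1 with $t=(\log n)^{1/4}$ completes the proof. Q.E.D.

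Here $\lambda_1$ is the factor's Sharpe ratio per observation. The multiplier $1+\lambda_1^{-2}$ arises from the term $\gamma_1^2$ in (3), that is, from estimation of the means.

## V. Concluding Remarks

Green's dual system carries more information than its solvability. Once its equality constraints are relaxed, boundedness of the resulting set decides whether the true frontier has a positive portfolio. The width and radius of the same set govern how much data the sample frontier needs to have one. With correlations bounded below by a positive constant, the requirement is at least of order $n^2\log n$, whatever model determines the means.

The probability statements assume independent normal returns and the ordinary sample moments. They do not cover shrinkage or factor-based estimators. Theorem 2 also leaves undecided the boundary case $\limsup w/m=1$.

## Appendix

We use three known results. A standard normal matrix is one with independent standard normal entries.

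**(G1)** (Davidson and Szarek [8, Theorem II.13].) For a $j\times l$ standard normal matrix with $j\ge l$, the largest singular value is at most $\sqrt j+\sqrt l+t$, and the smallest is at least $\sqrt j-\sqrt l-t$. Each bound fails with probability at most $e^{-t^2/2}$.

**(G2)** (Gordon [10], with Gaussian concentration.) Let a nonempty bounded set have support function $h$, width $w$, and radius $s$. Let $G$ be standard normal with $j$ columns. Then

$$\max_{|v|=1}h(Gv)\le w+(\sqrt j+t)s,\qquad\min_{|v|=1}h(Gv)\ge w-(\sqrt j+t)s.$$

Each bound fails with probability at most $e^{-t^2/2}$.

No symmetry of the set is needed here. One compares $y'Gv$ with $y'z_1+s\,v'z_2$, for independent standard normal $z_1,z_2$. The mean squared increments of the latter exceed those of the former by $2(1-v'\bar v)(s^2-y'\bar y)\ge0$, with equality when $v=\bar v$. Both extrema are $s$-Lipschitz functions of $G$.

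**(G3)** (Slepian [18].) If centered jointly normal variables $\zeta_i$ have nonpositive correlations, then $\Pr(\zeta_i\ge-a\text{ for all }i)\le\prod_i\Pr(\zeta_i\ge-a)$.

From now on we multiply positions by $V^{1/2}$, and returns, $E$, and $q$ by $V^{-1/2}$. The inner product becomes Euclidean. We have $\hat E=E+z/\sqrt T$ with $z$ standard normal. The matrix $S=(T-1)\hat V$ is independent of $z$ and standard Wishart with $T-1$ degrees of freedom.

Let the columns of $N$ be a basis of $F$ that is orthonormal for $\|\cdot\|$. Let $c'a$ be the multiplier $\gamma_1$ of $Na$. By (3),

$$N'N+cc'=I_k. \tag{A1}$$

The matrix $\hat N=N+zc'/\sqrt T$ has rank $k$ almost surely, and $\hat F$ is the column space of $S^{-1}\hat N$. Write $\hat N=UQ$, where $Q=(\hat N'\hat N)^{1/2}$ and $U'U=I_k$. The first lemma is a form of a classical identity for the matrix $t$ distribution (Dickey [9]).

LEMMA 1A: *Given $z$, the space $\hat F$ is distributed as the column space of*

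$$UW^{1/2}+(I-UU')Z.$$

*Here $Z$ is $n\times k$ standard normal, $W$ is $k\times k$ standard Wishart with $T-n+2k-1$ degrees of freedom, and $z,Z,W$ are independent.*

*Proof:* Partition $S$ according to the range of $U$ and its orthogonal complement. Then $\hat F$ is the graph of $\Gamma=-S_{22}^{-1}S_{21}$. Given $S_{22}$, the columns of $\Gamma$ are independent $N(0,S_{22}^{-1})$ vectors. Integrating over $S_{22}$ shows that $\Gamma$ has density proportional to $\det(I+\Gamma'\Gamma)^{-(T-1+k)/2}$.

The proposed space is the graph of $Z_2W^{-1/2}$, where $Z_2$ is $(n-k)\times k$ standard normal. If $W$ has $\nu$ degrees of freedom, integrating over $W$ gives a density proportional to $\det(I+\Gamma'\Gamma)^{-(\nu+n-k)/2}$. The exponents agree for $\nu=T-n+2k-1$. Q.E.D.

We identify $\hat F$ with this column space. Its elements are $x=U(W^{1/2}-U'Z)b+Zb$ for $b\in\mathbb R^k$. Define $a$, $v_0$, and $v$ by

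$$Qa=(W^{1/2}-U'Z)b,\qquad v_0=c'a/\sqrt T,\qquad v=(v_0,b).$$

With the standard normal matrix $\bar Z=[z,Z]$, we then have

$$x=Na+\bar Zv. \tag{A2}$$

Let $G$ and $\bar Z_F$ be the projections of $\bar Z$ on $L$ and $F$.

LEMMA 2A: *Outside an event of probability at most $6e^{-t^2/2}$, every nonzero $x\in\hat F$ satisfies (6) with $v\ne0$.*

*Proof:* Equation (A2) gives $x_L=Gv$, and $x\ne0$ implies $b\ne0$. Put $t_1=4+t$. By (G1) and $k\le2$, the following all hold outside an event of the stated probability:

- the operator norms of $\bar Z_F$ and $U'Z$ are at most $t_1$;
- the eigenvalues of $W^{1/2}$ are within $t_1$ of $m$;
- $|z_L|$ is within $t_1$ of $\sqrt n$.

It follows that $|\hat Na|=|Qa|$ is within $2t_1|b|$ of $m|b|$. Also,

$$|\hat Na|^2=|Na+v_0z_F|^2+v_0^2|z_L|^2.$$

By the triangle inequality in the plane, $\eta=(|Na|^2+nv_0^2)^{1/2}$ is within $\sqrt2\,t_1|v_0|$ of $|\hat Na|$. Thus $\big|\eta-m|b|\big|\le\sqrt6\,t_1|v|$.

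By (A1), $|a|^2=|Na|^2+Tv_0^2=\eta^2+m^2v_0^2$. Comparing this with $m^2|v|^2=m^2|b|^2+m^2v_0^2$ gives

$$\big||a|-m|v|\big|\le\sqrt6\,t_1|v|.$$

Finally, $\|Na\|=|a|$ and $\|x_F-Na\|\le\kappa t_1|v|$. Since $\sqrt6+\kappa\le4\kappa$, (6) follows. Q.E.D.

LEMMA 3A: *Suppose $m\to\infty$ and $\kappa$ is bounded. Let $e$ and $u\in L$ be nonrandom unit vectors. There are a nonrandom $\ell\in\mathbb R^k$ with $|\ell|\le1$ and a standard normal $\zeta\in\mathbb R^k$ with the following property. With probability tending to one, every nonzero vector in $\hat F$ has a positive multiple satisfying (9) for some unit vector $a$, with uniform errors.*

*Proof:* By (G1), $(W^{1/2}-U'Z)/m\to I_k$ in probability. When this matrix is invertible, $x\ne0$ implies $a\ne0$, and we scale $x$ so that $|a|=1$.

Let $Q_0=(N'N+(n/T)cc')^{1/2}$. Expanding $\hat N'\hat N$ shows that $Q^2-Q_0^2\to0$ in probability. The square root is uniformly continuous on bounded sets of positive semidefinite matrices, so $Q-Q_0\to0$ in probability. Hence, uniformly over $|a|=1$,

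$$mv=\Theta a+o_P(1),\qquad \Theta=\begin{bmatrix}mc'/\sqrt T\\ Q_0\end{bmatrix}.$$

The matrix $\Theta$ is nonrandom, and $\Theta'\Theta=I_k$ by (A1). Thus $\zeta=\Theta'\bar Z'u$ is standard normal. Put $\ell=N'e$, which has length at most one by (A1). The matrices $\bar Z_F$, $e'\bar Z$, and $u'\bar Z$ are bounded in probability. Substitution in (A2) now gives the three statements in (9). Q.E.D.

LEMMA 4A: *In the frontier case, (11) holds for every facet $J$.*

*Proof:* Condition on $\hat E$, so that $U$ is fixed. Let $X$ be $n\times2$ standard normal, and reweight its law in proportion to $|\det U'X|^p$. Write $U'X=W^{1/2}O$ with $O$ orthogonal. Under the new law, $W$ is Wishart with $p+2=T-n+3$ degrees of freedom. The component of $XO'$ orthogonal to $U$ is still standard normal and independent of $W$. By Lemma 1A, the column space of $X$ under the new law is distributed as $\hat F$.

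We compute the required weighted probability under the original law. Let $\xi$ be a unit normal to $H$, and let $\phi$ be the standard normal density. Multiply $X$ on the right by an orthogonal matrix that makes the first column orthogonal to $\xi$. Choose this matrix as a function of $\xi'X$, and give the second column an independent random sign. The span and the weight are unchanged.

The new columns $x,y$ are independent, and $x$ is standard normal in $H$. The component of $y$ in $H$ is standard normal, and $\xi'y$ independently has density $\sqrt{\pi/2}\,|t|\phi(t)$. Almost surely, the span meets $J$ away from zero exactly when $x\in J\cup-J$.

Let $M_j$ be the $j$th absolute moment of a standard normal variable, and let $\zeta$ be standard normal in $\mathbb R^n$. We have $|\det U'[x,y]|=|U'x|\,|u'y|$, where $u$ is a unit vector in the range of $U$ orthogonal to $x$. By Hölder's inequality,

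$$\mathbb E\big[|u'y|^p\mid x\big]=\sqrt{\pi/2}\ \mathbb E_\zeta\big[|\xi'\zeta|\,|u'\zeta|^p\big]\le\sqrt{\pi/2}\,M_{p+1}.$$

The normalizing constant of the weight is $M_p\,\mathbb E|U'\zeta|^p$. By rotation invariance, $|U'x|^p/\mathbb E|U'\zeta|^p$ is the average of $|g'x|^p/M_p$ over unit vectors $g$ in the range of $U$. Also $M_{p+1}/M_p\le\sqrt{p+1}$, since this ratio is the mean of a chi variable with $p+1$ degrees of freedom. Therefore

$$\Pr(\hat F\cap J\ne\{0\}\mid\hat E)\le\sqrt{\frac{\pi(p+1)}2}\ \sup_{|g|=1}\frac{2\,\mathbb E\big[|g'x|^p1_J(x)\big]}{M_p}. \tag{A3}$$

Projecting $g$ on $H$ and lengthening it shows that the supremum may be restricted to $g\in H$.

The chi density $\psi(t)=2t_+^p\phi(t)/M_p$ has its mode at $\sqrt p$. Its logarithm has second derivative at least $-2$ to the right of the mode. Integrating there gives $\psi(\sqrt p)\le2/\sqrt\pi$. The same second derivative is at most $-1$ for all $t>0$, so

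$$\psi(t)\le2\sqrt2\,\phi(t-\sqrt p).$$

Split the expectation in (A3) according to the sign of $g'x$. The last fraction in (A3) is then at most

$$2\sqrt2\,\big[\Pr(x+\sqrt p\,g\in J)+\Pr(x-\sqrt p\,g\in J)\big].$$

This gives (11) conditionally on $\hat E$, and the bound does not depend on $\hat E$. Q.E.D.

LEMMA 5A: *Let $d\ge2$, $0<\tau^2\le d-1$, and $b\geq0$. Let $e\in\mathbb R^d$ be a unit vector. Let $J$ be the cone generated by $u_i=e+v_i$, $i=1,\dots,d$, where $v_i\perp e$ and $|v_i|\le\tau$. If $z$ is standard normal and $|g|\le b$, then*

$$\Pr(z+g\in J)\le\min\left\{\Phi\!\left(\frac{b\tau}{d-1}\right)^{d},\ \left(\frac{\sqrt2\,\tau\,(b+\sqrt{d-1})}{d-1}\right)^{d-1}\right\}.$$

*Proof:* The probability is continuous in $(v_1,\dots,v_d,g)$, which ranges over a compact set. Take a maximizer. Its generators are linearly independent, since the maximum is positive. We apply Steiner symmetrization along an edge, as Böröczky [4] does for spherical volume.

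Fix $i\ne j$. Let $\xi$ be the unit vector along $u_i-u_j$, and let $\Pi$ be the projection on $\xi^\perp$. Define a linear map $\Lambda$ by

$$\Lambda u_i=\Pi u_i+\tfrac12(u_i-u_j),\qquad\Lambda u_j=\Pi u_j-\tfrac12(u_i-u_j),\qquad\Lambda u_l=\Pi u_l\quad(l\ne i,j).$$

Then $\Lambda x=x-\varphi(x)\xi$ for a linear function $\varphi$ with $\varphi(\xi)=0$. The cone $\Lambda J$ is symmetric about $\xi^\perp$. Thus $\Lambda$ slides each chord of $J$ parallel to $\xi$ until it is centered on $\xi^\perp$. The circular cone generated by $\{e+v:v\perp e,\ |v|\le\tau\}$ contains $J$ and has centered chords. It therefore contains $\Lambda J$, and the pair $(\Lambda J,\Pi g)$ is admissible.

An interval of given positive length has its largest normal probability when, and only when, it is centered at the mean. Conditioning on $\Pi z$, we see that maximality forces $\varphi(x)=\xi'g$ for almost every $x\in\Pi J$. Since $\varphi$ is linear, $\varphi=0$ and $\xi'g=0$. Hence reflection in $\xi^\perp$ exchanges $u_i$ and $u_j$ and fixes the other generators.

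This holds for every pair, and the differences $u_i-u_j$ span $e^\perp$. The $v_i$ therefore form a regular simplex centered at zero, and $g$ is a multiple of $e$. Enlarging the simplex, or moving $g$ in the direction $e\in J$, enlarges $J-g$. We may thus take $|v_i|=\tau$ and $g=be$.

For the first bound, choose coordinates in which $e=(1,\dots,1)/\sqrt d$ and the inward facet normals of the simplex are the projections of the coordinate vectors on $e^\perp$. Its inradius is $\tau/(d-1)$. With $\lambda=\tau/\sqrt{d-1}\le1$, the event $z+be\in J$ becomes

$$z_i-(1-\lambda)\bar z\ge-\frac{b\tau}{\sqrt{d(d-1)}},\qquad i=1,\dots,d.$$

The variables on the left have covariances $-(1-\lambda^2)/d\le0$ and variances at least $(d-1)/d$. The first bound follows from (G3).

For the second, put $l=d-1$. By Stirling's lower bound for $l!$, the volume of the simplex is

$$\frac{\tau^l(l+1)^{(l+1)/2}}{l^{l/2}\,l!}\le\left(\frac{3\tau}{l}\right)^l.$$

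Condition on $e'z$, and bound the normal density on $e^\perp$ by $(2\pi)^{-l/2}$. Minkowski's inequality gives $\mathbb E(b+e'z)_+^l\le(b+\sqrt l)^l$. The product of these three bounds proves the claim, since $3/\sqrt{2\pi}<\sqrt2$. Q.E.D.
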